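# Facets of the Multi-Layer Crossing Polytope: A Classification for Supports with at Most One Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jünger, Lee, Mutzel and Odenthal associated a polytope with two-layer crossing minimization and listed several classes of its facets. We consider this polytope for proper layered graphs with any number of layers. An inequality determines two graphs, one recording its crossing variables and one recording the node pairs it compares. We determine all facets, with arbitrary coefficients, for which these graphs together have at most one cycle. The list contains a class of forest inequalities that generalizes the dome-path inequalities. Beyond this range, we characterize the facets $\sum_{e\in S}c_e\ge 1$ with connected $S$, and obtain a facet from every two-layer claw with an odd number $k\ge3$ of legs. We also show that the cycle inequality with right-hand side $(|C|-2)/2$, previously stated to define a facet, is a sum of $\lfloor |C|/4\rfloor$ distinct facet-defining inequalities. It therefore defines no facet for $|C|\ge8$.

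## 1 Introduction

In a *proper layered graph*, the nodes are divided into layers and every edge runs from one layer to the next. A drawing specifies a left-to-right order of each layer. Finding a drawing with the fewest crossings is a central step in the method of Sugiyama et al. (1981), and is $\mathcal{NP}$-hard already for two layers (Garey and Johnson, 1983).

Jünger, Lee, Mutzel and Odenthal (1997), cited below as JLMO, gave an integer program for this problem and studied its polytope for two layers. They lifted the facets of the linear ordering polytope and stated, without proofs, further classes of facets arising from cycles, 3-claws and dome paths. Their experiments led them to ask for a deeper polyhedral study.

Healy and Kuusik (1999) introduced the vertex-exchange graph, in which every odd-labelled cycle forces a crossing. Later work turned to the quadratic linear ordering polytope, which has variables for all products of two ordering variables. Buchheim et al. (2010) identified it with a face of a cut polytope, Chimani et al. (2012) applied semidefinite relaxations to several layers, and Mallach (2024) found facets among the odd-cycle inequalities. These results concern a different polytope. We know of no classification of facets of the polytope of JLMO.

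In this paper we treat any number of layers. Our main result, Theorem 7, lists *all* facets whose support has at most one cycle, in the sense defined in Section 2. They are the trivial facets, the odd-labelled cycle inequalities, and the simple forest inequalities that satisfy two explicit conditions. This contains the facets in Theorems 3, 5, 9 and 12 of JLMO and adds a converse. Some restriction on the support is to be expected, since otherwise the list would include all facets of the linear ordering polytope. Theorems 1, 2 and 4 extend the lifting, cycle and claw results of JLMO. Theorem 3 corrects their Theorem 10 and replaces it by stronger inequalities.

The counting argument behind the validity of forest inequalities is classical. It underlies the bound of Hunter (1976) and the tree inequalities of Johnson et al. (1993) for knapsack-constrained quadratic problems; see also the recent preprint arXiv:2612.45063 on the multilinear polytope. Our contribution is the exact facet criterion for layered drawings and the completeness of the list.

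Section 2 fixes the formulation, Section 3 contains the polyhedral results, and Section 4 gives polynomial separation procedures for subclasses of the inequalities.

## 2 The Integer Programming Formulation

Let $G=(V,E)$ be a proper layered graph with layers $V_1,\dots,V_h$. A *pair* is a set of two nodes of the same layer. A *literal* is an ordered pair $p=(u,v)$ of such nodes, which we also regard as an arc. We write $[p]=\{u,v\}$ and $\bar p=(v,u)$. In a drawing, $p$ is *true*, and $x_p=x_{uv}=1$, if $u$ lies to the left of $v$. We keep one coordinate for each pair and use $x_{\bar p}=1-x_p$.

A *dicycle* is a set of literals forming a directed cycle, possibly of length two. In every drawing, a dicycle contains both a true and a false literal.

Let $uu'$ and $vv'$ be node-disjoint edges with $u,v\in V_r$ and $u',v'\in V_{r+1}$. They cross exactly when $p=(u,v)$ and $q=(u',v')$ have different truth values. Let $\Gamma$ be the graph on the literals with all these edges $pq$. The edges $pq$ and $\bar p\bar q$ share one *crossing variable*, written $c_{pq}$ or $c(uu',vv')$. The program of JLMO reads

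$$
\begin{array}{lll}
\min & \sum_e c_e\\
\text{s.t.} & c_{pq}\ge x_p-x_q & \text{for all } p,q \text{ adjacent in }\Gamma,\\
& x_{uv}+x_{vw}+x_{wu}\ge1 & \text{for all distinct }u,v,w\text{ in one layer},\\
& x,\ c \text{ binary}.
\end{array}
$$

Its feasible solutions are called *configurations*, and $P(G)$ is their convex hull. For $h=2$ this is the polytope $\mathcal P_{\mathcal{CROSS}}(G)$ of JLMO. A crossing variable is *exact* if $c_{pq}=|x_p-x_q|$. We call $x_p\ge0$, $c_e\le1$ and $c_{pq}\ge x_p-x_q$ the *trivial inequalities*.

The *vertex-exchange graph* $X$ is the multigraph on the pairs with one edge $[p][q]$ for each crossing variable $c_{pq}$. A cycle of length $\ell\ge2$ in $X$ can be followed in $\Gamma$ as a walk $p_0,\dots,p_\ell$ with $p_\ell\in\{p_0,\bar p_0\}$. The cycle is *twisted* if $p_\ell=\bar p_0$. These are the odd-labelled cycles of Healy and Kuusik. Since the truth value changes along the walk, every twisted cycle $Z$ gives the valid inequality

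$$\sum_{e\in Z}c_e\ge1. \tag{1}$$

A subgraph of $X$ without twisted cycles has a *lift*, that is, a choice of one literal for each of its pairs that turns all its edges into edges of $\Gamma$. To find one, choose the literals along a spanning forest.

A *support* $(R,S)$ consists of a set $R$ of pairs and a set $S$ of edges of $X$ with both ends in $R$. Its variables are the ordering variables of $R$ and the crossing variables of $S$. It determines two graphs:

- the subgraph of $X$ with node set $R$ and edge set $S$;
- the *comparison graph*, with node set $V$ and edge set $R$.

The support *has at most one cycle* if these two graphs together contain at most one cycle. The support of an inequality is the smallest one containing all variables with nonzero coefficient. Inequalities are written in the form "$\ge$" and have a nonzero left-hand side.

A *pattern* is an orientation of $R$, that is, a choice of the true literals. We identify it with the vector of its ordering variables and the exact values of the variables in $S$. A pattern comes from a drawing if and only if it is acyclic. Its *mirror* has all arcs reversed. Mirroring preserves $c$ and changes the sign of $s=2x-\mathbf 1$. Two nodes are *incomparable* in a pattern if no directed path joins them.

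An acyclic pattern is *tight* for a valid inequality if it satisfies it with equality. A crossing variable with positive coefficient is exact in every configuration on the face, since otherwise it could be lowered. Thus, if no crossing coefficient is negative, the tight patterns are precisely the restrictions of these configurations to the support.

## 3 Polyhedral Study

The polytope $P(G)$ is full dimensional. Indeed, consider an equation that holds on it. Setting $c=\mathbf 1$ and swapping two consecutive nodes shows that every ordering coefficient vanishes. Every single crossing variable can be lowered to $0$ in a suitable drawing, so the other coefficients vanish too.

We first reduce facet proofs to the support, by the swapping technique familiar from the linear ordering polytope (Grötschel et al., 1985). If the nodes of a pair $\{u,v\}$ are incomparable in an acyclic pattern, then this pattern comes from two drawings that differ only by a swap of the consecutive nodes $u,v$. To obtain them, place the predecessors of $u$ or $v$ first, then $u$ and $v$, and then the rest of the layer.

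**Lemma 1.** *Let a valid inequality use only variables of $(R,S)$. It defines a facet of $P(G)$ if the following conditions hold.*

*(a) Every equation in the variables of $(R,S)$ that holds on its face is a multiple of the equation given by the inequality.*

*(b) For every pair $\{u,v\}\notin R$, some configuration on the face has a pattern in which $u$ and $v$ are incomparable.*

*Condition (a) is also necessary.*

*Proof.* Necessity follows from full dimensionality. Let $\lambda x+\mu c=\nu$ hold on the face. For $\{u,v\}\notin R$, take the configuration from (b), keep its values on $(R,S)$, and set all other crossing variables to $1$. The two drawings described above give $\lambda_{uv}=0$.

Now let $c_{pq}$ lie outside $S$. We claim that $x_p=x_q$ in some configuration on the face. If $[p]$ or $[q]$ lies outside $R$, this follows by swapping that pair. Otherwise, failure of the claim gives $x_p+x_q=1$ on the face. By (a), one of $x_p+x_q\ge1$ and $x_p+x_q\le1$ would then be valid. This is impossible because $p$ and $q$ belong to different layers.

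In such a configuration $c_{pq}$ can take either value, so $\mu_{pq}=0$. Now (a) applies. □

**Lemma 2.** *Condition (b) holds if some tight pattern can be turned into its mirror by reversing one arc at a time, with all intermediate patterns tight.*

*Proof.* Suppose two acyclic patterns differ only in the direction of $ab$. After this arc is deleted, $a$ and $b$ are incomparable. Hence the two patterns come from drawings that order every other pair alike. A pair outside $R$ that is comparable throughout the sequence would therefore keep its order. But mirroring reverses that order. □

**Theorem 1.** *The trivial inequalities define facets of $P(G)$. If $G'$ is a subgraph of $G$, every facet-defining inequality of $P(G')$ defines a facet of $P(G)$.*

*Proof.* The supports of $x_p\ge0$, $c_{pq}\le1$ and $c_{pq}\ge x_p-x_q$ have $1$, $3$ and $3$ variables. In these variables the faces contain $1$, $3$ and $3$ affinely independent points, respectively, which gives (a). Condition (b) holds because $R$ has at most one pair in each layer.

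For the second statement, let $(R,S)$ consist of all variables of $G'$. Then (a) holds by assumption. Every pair outside $R$ contains a node outside $G'$, which gives (b). □

In particular, all two-layer facets remain facets when further layers are present.

We next examine inequality (1). Extend the walk of a twisted cycle by $p_{i+\ell}=\bar p_i$. The $2\ell$ patterns $W_i=\{p_i,\dots,p_{i+\ell-1}\}$ are its *windows*. They are exactly the patterns with one crossing on the cycle, and $W_{i+\ell}$ is the mirror of $W_i$.

**Theorem 2.** *Let $S$ be the edge set of a connected subgraph of $X$, with $S\ne\emptyset$. Then $\sum_{e\in S}c_e\ge1$ is valid and facet-defining for $P(G)$ if and only if $S$ is a twisted cycle all of whose windows are acyclic.*

*Proof.* Suppose the inequality defines a facet. If $S$ contains no twisted cycle, take a lift. In each tight pattern, exactly one edge of the lift joins a true literal to a false one. This edge is a bridge and determines the pattern up to mirroring. There are at most $|R|-1$ bridges, so the vectors $s$ of the tight patterns lie in a proper linear subspace of $\mathbb R^R$. This contradicts (a).

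Hence $S$ contains a twisted cycle $Z$. If $e\in S\setminus Z$, then $c_e=0$ on the face, by (1). If a window $W_i$ is not acyclic, then neither is its mirror, and $c_{p_{i-1}p_i}=0$ on the face. Both possibilities contradict (a).

Conversely, let all windows be acyclic, and let $\lambda s+\mu c=\nu$ hold for all of them. Comparing $W_i$ with its mirror gives $\mu_{p_{i-1}p_i}=\nu$ and $\lambda s(W_i)=0$. Since $W_i$ and $W_{i+1}$ differ only on $[p_i]$, we get $\lambda=0$. This proves (a). Lemma 2, applied to $W_0,\dots,W_\ell$, proves (b). □

For a two-layer cycle $v_0v_1\dots v_{m-1}$, the walk
$$(v_0,v_2),(v_1,v_3),(v_0,v_4),\dots,(v_1,v_{m-1}),(v_2,v_0)$$
gives the inequality in Theorem 9 of JLMO. Its pairs form two stars, so its windows are acyclic.

The following notation serves for both cycles and forests. For a subgraph $F$ of $\Gamma$, put

$$\Phi_F=\sum_{pq\in E(F)}c_{pq}+\sum_{p\in V(F)}(2-\deg_F p)\,x_{\bar p}.$$

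With $\xi_p=x_{\bar p}$ and $\xi_{pq}=(\xi_p+\xi_q-c_{pq})/2$, we have $\Phi_F=2(\sum_p\xi_p-\sum_{pq}\xi_{pq})$. If $c$ is exact, then $\xi_{pq}=\xi_p\xi_q$. Writing $N$ for the set of false literals of $F$, we then obtain

$$\Phi_F=2\bigl(|N|-|E(F[N])|\bigr). \tag{2}$$

Suppose the literals of $F$ have distinct pairs. Call $N\subseteq V(F)$ *good* if $F[N]$ is a tree and reversing the arcs of $N$ in $V(F)$ gives an acyclic pattern. By (2), this pattern satisfies $\Phi_F=2$.

**Lemma 3.** *Let the literals of $F$ have distinct pairs, and let $\Phi_F\ge2$ be valid. Suppose every component of $F$ contains a good set. Suppose also that for every ordered pair $p,q$ of adjacent nodes of $F$ there is a good set $N$ with $p\in N$, $q\notin N$ and $N\cup\{q\}$ good. Then (a) holds for the support of $\Phi_F\ge2$.*

*Proof.* Write an equation on the face as $\sum\lambda_p\xi_p+\sum\mu_{pq}\xi_{pq}=\nu$. Since $N$ and $N\cup\{q\}$ both induce trees, passing from one to the other adds only the edge $pq$. Thus $\lambda_q+\mu_{pq}=0$, and symmetrically $\lambda_p+\mu_{pq}=0$. On each component, all $\lambda_p$ and all $-\mu_{pq}$ therefore have a common value. A good set in that component shows that this value is $\nu$. □

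**Theorem 3.** *Let $C=v_0v_1\dots v_{m-1}$ be a cycle of $G$ with edges $e_i=v_iv_{i+1}$, indices taken modulo $m$. Let $1\le t\le m/2$, and suppose that $v_i$ and $v_{i+t}$ lie in the same layer for every $i$. Then the following inequality defines a facet of $P(G)$:*

$$\sum_{i=0}^{m-1}c(e_i,e_{i+t})\ge2\quad\text{if }t<m/2,\qquad\quad \sum_{i=0}^{t-1}c(e_i,e_{i+t})\ge1\quad\text{if }t=m/2. \tag{3}$$

*Proof.* Both $m$ and $t$ are even. The literals $p_i=(v_i,v_{i+t})$ form a cycle $F$ in $\Gamma$, with $c_{p_ip_{i+1}}=c(e_i,e_{i+t})$. If $t=m/2$, then $p_t=\bar p_0$. We obtain a twisted cycle whose pairs form a matching, and Theorem 2 applies.

Let $t<m/2$ and $d=\gcd(m,t)$. Then $d\ge2$ and $m\ge3d$. The pairs $[p_i]$ are distinct, and the literals form $d$ node-disjoint dicycles, one for each residue of $i$ modulo $d$. In every drawing the truth value therefore changes at least twice around $F$. This proves the validity of (3), which is the inequality $\Phi_F\ge2$.

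An interval of $F$ with at least $d$ and at most $m-d$ nodes contains some, but not all, literals of each dicycle. Hence it is good. The intervals with $d$ and $d+1$ nodes satisfy the hypothesis of Lemma 3, so (a) holds.

Finally, pass through the index intervals
$$[0,d-1],\quad[0,2d-1],\quad[d,2d-1],\quad[d,m-1],$$
adding or removing one end node at a time. All intermediate intervals are good, and the last is the complement of the first. Lemma 2 gives (b). □

If $C$ lies in two layers, every even $t$ with $2\le t\le m/2$ is admissible. The resulting $\lfloor m/4\rfloor$ inequalities (3) have disjoint sets of variables. Together they contain every two edges whose indices differ by an even number, and their right-hand sides add up to $(m-2)/2$. Their sum is exactly the inequality in Theorem 10 of JLMO. That inequality therefore defines a facet for $m=4$ and $m=6$, but **not for $m\ge8$**. For example, when $m=8$ it is the sum of

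$$\sum_{i=0}^{7}c(e_i,e_{i+2})\ge2\qquad\text{and}\qquad\sum_{i=0}^{3}c(e_i,e_{i+4})\ge1.$$

We turn to claws. A two-layer *$k$-claw* has edges $ra_i$ and $a_ib_i$ for $i=1,\dots,k$, with all $b_i$ in the layer of $r$. Write $c_{ij}=c(ra_i,b_ja_j)$ for $i\ne j$. The next theorem strengthens Theorem 8(iii) of JLMO, and its case $k=3$ is their Theorem 11. The inequality is an analogue of the clique inequality of Barahona et al. (1985).

**Theorem 4.** *For a two-layer $k$-claw in $G$ with $k\ge3$, the inequality*
$$\sum_{i\ne j}c_{ij}\ge\left\lfloor (k-1)^2/4\right\rfloor$$
*is valid for $P(G)$. It defines a facet if and only if $k$ is odd.*

*Proof.* Let $A$ and $B$ be the sets of indices $i$ with $b_i$ to the left and to the right of $r$, respectively. If $i$ and $j$ lie in the same set, the exact values satisfy $c_{ij}+c_{ji}=1$. The left-hand side is therefore at least $\binom{|A|}2+\binom{|B|}2$, which proves validity. For even $k$, the inequalities of the $k$ subclaws with $k-1$ legs add up to $k-2$ times the given one, so it defines no facet.

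Let $k$ be odd. We get a tight pattern whenever $|A|$ and $|B|$ differ by one and the nodes $a_i$ with $i\in A$ precede those with $i\in B$. The order within each group is arbitrary. Two nodes $b_i,b_j$ on the same side of $r$ are incomparable, so (b) holds.

Let $\lambda s+\mu c=\nu$ hold for all tight patterns. Mirroring splits this equation into $\lambda s=0$ and $\mu c=\nu$. Swapping consecutive nodes $a_i,a_j$ of the larger group gives $\lambda_{a_ia_j}=0$ and $\mu_{ij}=\mu_{ji}$. Moving $j$ from the larger group to the smaller one then gives $\lambda_{rb_j}=0$ and
$$\sum_{i\in A'}\mu_{ij}=\sum_{i\in B'}\mu_{ij}$$
for every division of the other indices into equal halves $A',B'$. Exchanging $i\in A'$ with $l\in B'$ gives $\mu_{ij}=\mu_{lj}$. Hence all $\mu_{ij}$ are equal, and (a) holds. □

We now generalize the dome paths. Let $F$ be a forest in $\Gamma$, possibly with isolated nodes, such that $V(F)$ contains a dicycle $D$. In every drawing the set $N$ of false literals of $F$ is nonempty. The right-hand side of (2) is twice the number of components of $F[N]$, and raising $c$ cannot decrease $\Phi_F$. Hence the *forest inequality*

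$$\sum_{pq\in E(F)}c_{pq}+\sum_{p\in V(F)}(2-\deg_F p)\,x_{\bar p}\ge2 \tag{4}$$

is valid. We call it *simple* if the literals of $F$ have distinct pairs and $D$ is the only cycle, directed or not, of the comparison graph. In that case $|D|\ge3$.

**Theorem 5.** *A simple forest inequality defines a facet of $P(G)$ if and only if the following conditions hold.*

*(F1) Every node of degree at most one in $F$ belongs to $D$.*

*(F2) Whenever $D$ is cut into two directed paths with at least two arcs each, some tree of $F$ contains arcs of both paths.*

*Proof.* The tight patterns correspond to the good sets. These are the node sets $N$ of subtrees of $F$ with $\emptyset\ne N\cap D\ne D$.

Let $q\notin D$. If $q$ is isolated in $F$, then $x_q=1$ on the face. If $q$ has the single neighbor $p$, every good set containing $q$ contains $p$, so $c_{pq}=x_q-x_p$ on the face. Since the support of (4) has at least three pairs, (a) fails in both cases. Thus (F1) is necessary.

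Suppose (F2) fails for the paths $D_1$ from $u$ to $v$ and $D_2$ from $v$ to $u$. Let $F_1$ consist of the trees meeting $D_1$, and $F_2$ of the other trees. By simplicity, $\{u,v\}\notin R$. Adding the isolated literal $(v,u)$ to $F_1$ and $(u,v)$ to $F_2$ gives the valid inequalities
$$\Phi_{F_1}+2x_{uv}\ge2,\qquad \Phi_{F_2}+2x_{vu}\ge2.$$
Their sum is (4), and neither is a multiple of it. Thus (F2) is necessary.

Now assume both conditions. Every tree contains a member of $D$, which by itself is a good set. For an edge $pq$, the component of $F-pq$ containing $p$ meets $D$, by (F1). Let $N$ be the node set of a shortest path from $p$ to $D$ in this component. Then $N$ contains one member of $D$, and $N\cup\{q\}$ contains at most two. Both sets are good, so Lemma 3 gives (a).

It follows that no path with at least two edges in the comparison graph is directed in every tight pattern. Otherwise two consecutive edges would give an equation $x_p=x_q$ on the face, contrary to (a).

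To prove (b), suppose that a pair $\{u,v\}\notin R$ is comparable in every tight pattern. By the preceding observation, the comparison graph has more than one path between $u$ and $v$. It therefore has exactly two, which differ by following the two sides of $D$ between distinct nodes $u'$ and $v'$. In every tight pattern, one of the two paths is directed.

Suppose one side is the single edge $u'v'$. Whenever the other side is directed, acyclicity forces this edge to point the same way. So the path from $u$ to $v$ through this edge is directed, one way or the other, in every tight pattern. This is a contradiction.

Hence both sides have at least two arcs. By (F2) some path of $F$ joins an arc of one side to an arc of the other. A shortest such path is a good set containing exactly one arc of each side. In its pattern neither side is directed, again a contradiction. □

For a path $k,i,l,j,m$ in two layers, let $F$ consist of the path $(k,l),(i,j),(l,m)$ and the isolated literal $(m,k)$. Then (4) is the dome-path inequality
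$$c(ik,jl)+c(il,jm)\ge x_{kl}+x_{lm}-2x_{km}.$$
For a larger example, let $a,b$ be nodes of one layer with common neighbors $v_1,\dots,v_k$ in the next, where $k\ge3$ and $v_{k+1}=v_1$. The star with center $(a,b)$ and leaves $(v_i,v_{i+1})$ gives the facet
$$\sum_{i=1}^k c(av_i,bv_{i+1})+\sum_{i=1}^k x_{v_{i+1}v_i}-(k-2)\,x_{ba}\ge2.$$
Thus dicycles of every length $k\ge 3$ occur in facets, and the coefficients are unbounded.

It remains to show that nothing is missing.

**Theorem 6.** *Let $(R,S)$ be a support with at most one cycle. The projection of $P(G)$ onto its variables is completely described by the trivial inequalities, the twisted cycle inequalities (1) and the simple forest inequalities (4) in these variables.*

When the comparison graph is a forest, this also follows from known results on cut and Boolean quadric polytopes (Barahona and Mahjoub, 1986; Padberg, 1989). Step 4 below is related to the description of Steiner arborescences in series-parallel graphs (Goemans, 1994). We give a direct proof of all cases.

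*Proof.* The projection is full dimensional. Take a facet-defining inequality of it, with right-hand side $\beta$, and replace $(R,S)$ by its support. Then (a) holds. It suffices to find a listed inequality in these variables that is tight on the whole face.

We may assume that no trivial inequality has this property. Then all crossing coefficients $w_e$, $e\in S$, are positive, since a negative coefficient forces $c_e=1$ on the face. No ordering variable of $R$ is constant on the face. Moreover, every $c_{pq}$ in $S$ is *cut both ways*: some tight pattern has $(x_p,x_q)=(1,0)$, and another has $(x_p,x_q)=(0,1)$.

Given a set $L$ containing one literal of each pair in $R$, we identify a pattern with its set $U\subseteq L$ of true literals. Let $f(U)$ be the value of the left-hand side at this pattern, whether it is acyclic or not. If $f$ is an affine function of $x$ plus terms $\omega_{pq}|x_p-x_q|$ with $p,q\in L$ and real weights, then checking term by term gives

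$$f(U)+f(U')-f(U\cap U')-f(U\cup U')=2\sum_{p\in U\setminus U',\ q\in U'\setminus U}\omega_{pq}. \tag{5}$$

Call $U$ *violating* if $f(U)<\beta$. By validity, no acyclic pattern is violating.

*Step 1: the case of a twisted cycle.* Suppose $S$ contains a twisted cycle $Z$. Then the comparison graph is a forest, so no set is violating. Assume that a tight pattern $W$ has $c_e=c_{e'}=1$ for distinct $e,e'\in Z$.

Choose $L$ from a lift of the forest $(R,S-e')$, and let $p,q\in L$ lie over the ends of $e'$. Since $Z$ is twisted, the exact value of $c_{e'}$ is $1-|x_p-x_q|$. Thus $e'$ supplies the only negative weight in (5), and $x_p=x_q$ in $W$.

Take a tight pattern $W'$ that cuts $e$ the other way, and apply (5) to $W$ and $W'$. The edge $e$ contributes to the right-hand side, while $e'$ does not. Hence $W\cap W'$ or $W\cup W'$ is violating, a contradiction. Every tight pattern therefore has exactly one crossing on $Z$, and (1) is tight on the face.

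*Step 2: otherwise there is a violating set.* From now on $S$ contains no twisted cycle. Let $T$ be a lift of $(R,S)$, with node set $L$. By (5), $f$ is submodular. In addition, if $M$ is the node set of a component of $T[U\triangle U']$, then

$$f(U\triangle M)+f(U'\triangle M)=f(U)+f(U'). \tag{6}$$

Indeed, each term of $f$ either keeps or exchanges its two values.

Suppose no set is violating. If $S\ne\emptyset$, two tight patterns cutting an edge in opposite ways contradict (5). If $S=\emptyset$, then $f$ is affine and nonconstant, and the tight patterns minimize it. Some ordering variable is then constant on the face, which we have excluded.

So a violating set exists. Consequently the comparison graph has a cycle, and $T$ is a forest. Let $D_0\subseteq L$ consist of the literals over the edges of this cycle. Its two cyclic orientations prescribe complementary truth values on $D_0$. Let $\mathcal C$ and $\mathcal C'$ be the two families of patterns with these values. Every violating set belongs to one of them, and no tight pattern does.

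*Step 3: only one of the two families contains violating sets.* Suppose both do. Let $U$ and $U'$ minimize $f$ in $\mathcal C$ and $\mathcal C'$, respectively. The set $U_1=U\cup U'$ contains $D_0$, and $U_0=U\cap U'$ avoids it. By submodularity, at least one of $U_0,U_1$ is violating. After renaming, $\mathcal C$ therefore consists of the sets containing $D_0$, and $\mathcal C'$ of the sets avoiding it. Now $f(U_1)\ge f(U)$ and $f(U_0)\ge f(U')$. Submodularity forces equality in both, so $U_0$ and $U_1$ are violating.

For any violating $Y\in\mathcal C$ and $Y'\in\mathcal C'$, the set $D_0$ lies in a single component of $T[Y\triangle Y']$. Otherwise (6), applied to a component meeting $D_0$, would give two acyclic patterns with total value below $2\beta$. Let $K$ be the node set of the smallest subtree of $T$ containing $D_0$. Then $K\subseteq Y\triangle Y'$ for all such $Y,Y'$.

In particular, $K\subseteq U_1\setminus U_0$. Comparing any violating set with $U_0$ or $U_1$ now shows that it contains $K$ or avoids $K$.

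Let $W$ be tight. Both $K\cap W$ and $K\setminus W$ are nonempty. Suppose $T[K\cap W]$ is disconnected. Every path of $T$ between nodes of $K$ stays in $K$, so the components of $T[K\cap W]$ lie in different components of $T[W\triangle U_0]$. Let $M$ be one of the latter that meets $K$. Each of $W\triangle M$ and $U_0\triangle M$ contains a nonempty proper part of $K$, so neither is violating. Yet by (6) their values add up to $\beta+f(U_0)<2\beta$. Hence $T[K\cap W]$ is connected. The same argument with $U_1$ shows that $T[K\setminus W]$ is connected.

Every tight pattern thus cuts exactly one of the $|K|-1$ edges of $T[K]$. Restricted to $K$, their vectors $s$ take at most $|K|-1$ values up to sign. They therefore satisfy a nontrivial linear equation in ordering variables only. Since $S\ne\emptyset$, this contradicts (a).

*Step 4: construction of the forest.* Let all violating sets lie in $\mathcal C$, and let $D$ be the dicycle that is true in the patterns of $\mathcal C$. Put
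$$g=f-\min f,\qquad \delta=\beta-\min f>0.$$
By submodularity, $f$ has a smallest minimizer $U_-$ and a largest minimizer $U_+$. Both lie in $\mathcal C$.

Let $F$ be the union of $T[U_-]$ and the image of $T[L\setminus U_+]$ under $p\mapsto\bar p$. This is a forest in $\Gamma$ whose literals have distinct pairs and include $D$. It defines a simple forest inequality.

Let $W$ be tight. The false literals of $F$ correspond to $U_-\setminus W$ and $W\setminus U_+$. Apply submodularity first to $W,U_-$ and then to $W\cup U_-,U_+$. Using $g\ge0$, and then (6) repeatedly, we obtain

$$
\delta=g(W)\ \ge\ g(W\cap U_-)+g(W\cup U_+)=\sum_{M}g(U_-\setminus M)+\sum_{M'}g(U_+\cup M').
$$

Here $M$ ranges over the components of $T[U_-\setminus W]$, and $M'$ over those of $T[W\setminus U_+]$.

Every summand is positive, by the choice of $U_-$ and $U_+$. Since $W\notin\mathcal C$, some component meets $D_0$. The set in the corresponding summand lies outside $\mathcal C$, so this summand is at least $\delta$. It must be the only one. The false literals therefore induce a single subtree of $F$, and (2) gives $\Phi_F=2$. Thus (4) is tight on the face. □

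We can now state the main result.

**Theorem 7.** *Let $G$ be a proper layered graph with any number of layers. An inequality whose support has at most one cycle defines a facet of $P(G)$ if and only if it is a positive multiple of one of the following:*

1. *a trivial inequality;*
2. *a twisted cycle inequality (1);*
3. *a simple forest inequality (4) satisfying (F1) and (F2).*

*Proof.* A facet-defining inequality of $P(G)$ also defines a facet of the projection onto its support. Necessity therefore follows from Theorems 6 and 5. Sufficiency follows from Theorems 1, 2 and 5. In the second case the twisted cycle is the only cycle of the support, so the comparison graph is a forest and all windows are acyclic. □

## 4 Separation Procedures and Lower Bounds

Let $(x,c)$ be a rational point satisfying the trivial inequalities. The following procedures return valid violated inequalities, which need not themselves define facets.

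For fixed $k$, the forest inequalities with $|D|\le k$ can be separated in polynomial time, with no bound on the size of $F$. Replace each edge $pq$ of $\Gamma$ by two arcs, giving the arc from $p$ to $q$ the length $c_{pq}+x_p-x_q$. Add a root with an arc of length $2x_{\bar p}$ to every literal $p$. All lengths are nonnegative.

If each tree of $F$ is attached to the root at an arbitrary node, the resulting arborescence has length $\Phi_F$. Every arborescence from the root arises in this way. For each of the $O(|V|^k)$ dicycles $D$, we compute a shortest arborescence reaching $D$ by the dynamic program of Dreyfus and Wagner (1971), and compare its length with $2$.

A second procedure finds a cut whenever some inequality (1) is violated, or some inequality (3) with $t$ dividing $m$. Compute all distances in $\Gamma$ with edge lengths $c$. Form a digraph on the literals with arcs from $(u,v)$ to $(v,w)$, where $w=u$ is allowed, and use these distances as arc lengths.

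A violated inequality (1) gives a directed cycle on $p_0,\bar p_0$ of length below $2$. A violated inequality (3) with $t\mid m$ gives one on $p_0,p_t,p_{2t},\dots$. Conversely, every directed cycle of this digraph expands to a closed walk in $\Gamma$ whose literals contain a dicycle. In every drawing the truth value changes at least twice along this walk. The sum of its crossing variables, counted with multiplicity, is therefore at least $2$ on $P(G)$. Hence it suffices to compute a shortest directed cycle.

Facets that span all layers can be indispensable. For $h\ge3$ and $n\ge 2$, place the two sides of $K_{n,n}$ on layers $1$ and $h$, and subdivide every edge once on each inner layer. Any $h-1$ consecutive layers can be drawn without crossings. Averaging such a drawing with its mirror shows that the point $x=\frac12\mathbf 1$, $c=0$ satisfies every inequality valid for these layers. All such inequalities together thus give the lower bound $0$.

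On the other hand, choose $a,a'\in V_1$ and $b,b'\in V_h$. Follow the paths $ab,a'b'$ from $(a,a')$ to $(b,b')$, and return along $a'b,ab'$ to $(a',a)$. This gives a twisted cycle whose pairs form a matching, and hence a facet. These $\binom n2^2$ facets have disjoint sets of crossing variables, so they give the lower bound $\binom n2^2$. The bound is attained by ordering all inner layers lexicographically by the ends of the paths.

We have not carried out computational experiments. We also leave open the complexity of separating (4) for dicycles of unbounded length, and of separating (3) for general $t$.

## References

Barahona, F., Grötschel, M., Mahjoub, A.R.: Facets of the bipartite subgraph polytope. Mathematics of Operations Research **10** (1985) 340–358.

Barahona, F., Mahjoub, A.R.: On the cut polytope. Mathematical Programming **36** (1986) 157–173.

Buchheim, C., Wiegele, A., Zheng, L.: Exact algorithms for the quadratic linear ordering problem. INFORMS Journal on Computing **22** (2010) 168–177.

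Chimani, M., Hungerländer, P., Jünger, M., Mutzel, P.: An SDP approach to multi-level crossing minimization. ACM Journal of Experimental Algorithmics **17** (2012).

Dreyfus, S.E., Wagner, R.A.: The Steiner problem in graphs. Networks **1** (1971) 195–207.

Garey, M.R., Johnson, D.S.: Crossing number is NP-complete. SIAM Journal on Algebraic and Discrete Methods **4** (1983) 312–316.

Goemans, M.X.: Arborescence polytopes for series-parallel graphs. Discrete Applied Mathematics **51** (1994) 277–289.

Grötschel, M., Jünger, M., Reinelt, G.: Facets of the linear ordering polytope. Mathematical Programming **33** (1985) 43–60.

Healy, P., Kuusik, A.: The vertex-exchange graph: a new concept for multi-level crossing minimisation. Graph Drawing '99, LNCS 1731 (1999) 205–216.

Hunter, D.: An upper bound for the probability of a union. Journal of Applied Probability **13** (1976) 597–603.

Johnson, E.L., Mehrotra, A., Nemhauser, G.L.: Min-cut clustering. Mathematical Programming **62** (1993) 133–151.

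Jünger, M., Lee, E.K., Mutzel, P., Odenthal, T.: A polyhedral approach to the multi-layer crossing minimization problem. Graph Drawing '97, LNCS 1353 (1997) 13–24. Theorem numbers refer to Report 97.299, Universität zu Köln.

Mallach, S.: Advances in polyhedral relaxations of the quadratic linear ordering problem. Preprint, Optimization Online (2024).

Padberg, M.: The Boolean quadric polytope: some characteristics, facets and relatives. Mathematical Programming **45** (1989) 139–172.

Spanning-tree inequalities for the multilinear polytope. Preprint, arXiv:2612.45063.

Sugiyama, K., Tagawa, S., Toda, M.: Methods for visual understanding of hierarchical system structures. IEEE Transactions on Systems, Man, and Cybernetics **11** (1981) 109–125.
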